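# The Least Gain of Odd Memoryless Leader Observers That Work on All Switching Networks Is of Order √log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed undirected graph, a unit vector observer recovers the state of a leader with unknown input once its discontinuous gain matches the input bound. This paper determines how that gain must grow when the graph switches while remaining rooted at the leader. First, a harmonic sign observer is constructed for an $n$-dimensional linear leader. With a time-varying gain it converges in a prescribed time on every such network, and its steady gain is at most $\sqrt{1+\ln n}$ times the fixed-graph value. The componentwise sign needs the factor $\sqrt n$. Then, a matching lower bound of order $\sqrt{\log n}$ is proved for an integrator leader. It covers every odd, memoryless, time-invariant function of the aggregated neighborhood error that is chosen independently of the network and its size. For bounded laws it holds already on undirected graphs. Last, it is shown that for $n\ge2$ no such law can be continuous away from the origin.

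**Keywords:** distributed observer; unknown leader input; switching topology; prescribed time; lower bound; plank problem.

## 1. Introduction

Formation controllers for heterogeneous multi-agent systems often begin by estimating the state of the leader. An, Wang, Fan, Liu and Wang [1] do so in a prescribed time, combining the time-varying gain of [2] with a unit vector term that rejects the leader's unknown input. On a fixed undirected graph, this term needs only the gain $\alpha\ge\|B_0\|\bar u$, where $B_0$ is the leader's input matrix and $\bar u$ bounds its input. This condition involves neither the network nor the dimension $n$. The gain sets the size of the discontinuity, and it is the top speed when a bounded law drives vehicles directly.

It is natural to ask how much of this survives when the graph switches. Estimators based on the componentwise sign [3] tolerate switching because each coordinate obeys a maximum principle. Related results concern finite-time consensus on switching digraphs [4] and agents that share coordinate axes [5]. The two sign functions are compared for leaderless consensus in [6]. However, the componentwise sign must dominate the input in all coordinates at once, so its norm is $\sqrt n\,\bar u$ when $B_0=I_n$. We know of no smaller network-independent gain in the literature, and of no lower bound other than the trivial one, $\bar u$.

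Let $H_n=1+\frac12+\dots+\frac1n$. The contributions are the following.

(1) An observer with steady gain $\sqrt{H_n}\|B_0\|\bar u$ is constructed. It converges in a prescribed time on all switching digraphs that are rooted at the leader at each instant.

(2) For an integrator leader, every odd, memoryless, time-invariant function of the neighborhood error that gives stable tracking on all these networks has gain at least $\sqrt{H_n}\,\bar u/107$. Thus the order $\sqrt{\log n}$ is exact in this class, and the dimension-free condition of [1] cannot be retained.

(3) In the same class, for $n\ge2$, every law that is continuous away from the origin fails on some network. This includes the unit vector law with any gain.

Section 2 formulates the problem. Section 3 proves both bounds, Section 4 applies them to the standard laws, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, $\mathbb B(x,r)$ is a closed ball in the subspace under discussion, and $\operatorname{co}$ is the convex hull. The function $\operatorname{arccot}$ takes values in $(0,\pi)$, and $H_0=0$.

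## 2. Preliminaries and Problem Formulation

### 2.1. Graph Theory

Agent $0$ is the leader and agents $1,\dots,N$ are followers. The weight $a_{ij}(t)\ge0$ is positive when follower $i$ receives information from agent $j$. The network is *undirected* if $a_{ij}=a_{ji}$ for all followers $i,j$.

**Assumption 1.** The weights are piecewise constant, take finitely many values, and have a positive dwell time. At every instant, each follower can be reached from the leader along a directed path.

### 2.2. Problem Formulation

The leader is
$$\dot x_0=A_0x_0+B_0u_0,\qquad x_0\in\mathbb R^n,\qquad \|u_0(t)\|\le\bar u,$$
where $u_0$ is measurable and unknown, and $\bar u>0$. Follower $i$ holds an estimate $\xi_i$. Put $\xi_0=x_0$ and
$$\tilde\xi_i=\xi_i-x_0,\qquad \eta_i=\sum_{j=0}^Na_{ij}(t)(\xi_i-\xi_j).$$

For the lower bound we take $A_0=0$ and $B_0=I_n$, and consider
$$\dot\xi_i=-\phi(\eta_i),\qquad i=1,\dots,N. \tag{1}$$
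Here $\phi:\mathbb R^n\to\mathbb R^n$ is odd, Borel measurable and locally bounded. Solutions are understood in Filippov's sense. Under Assumption 1 the map from $(\tilde\xi_i)$ to $(\eta_i)$ is invertible. Hence the solutions are exactly those of $\dot\xi_i\in-\Phi(\eta_i)$, where $\Phi$ is the Filippov regularization of $\phi$.

**Definition 1.** Such a function $\phi$ is a *tracking law* if there is $r_0>0$ with the following property. For every $N$, every network satisfying Assumption 1, and every admissible $u_0$:

- the zero error is Lyapunov stable;
- every solution with $\max_i\|\tilde\xi_i(0)\|\le r_0$ has $\tilde\xi_i(t)\to0$ for all $i$.

It is an *undirected tracking law* if this is required only on undirected networks.

### 2.3. Related Lemmas

Call a set-valued map on an open subset of a finite-dimensional space *regular* if it is bounded, has a relatively closed graph, and has nonempty convex values.

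**Lemma 1** [7]. A differential inclusion with a regular right-hand side has a solution through every initial point. The solution can be continued until it leaves any given compact subset of the domain.

**Lemma 2** (Fort [8]). A regular map is lower semicontinuous at a dense set of points.

**Lemma 3** (Ball's complex plank theorem [9]). Let $\theta_1,\dots,\theta_m$ be unit vectors in a complex Hilbert space, and let $t_j\ge0$ satisfy $\sum t_j^2\le1$. Then some unit vector $z$ satisfies $|\langle\theta_j,z\rangle|\ge t_j$ for all $j$.

In finite dimension, Lemma 3 extends to infinite families by compactness of the sphere.

## 3. Main Result

### 3.1. The Design of the Harmonic Sign Observer

Order the coordinates of $\eta$ by decreasing absolute value, breaking ties by index. Let $\operatorname{rk}_k(\eta)$ be the position of coordinate $k$, and define
$$\operatorname{hsgn}(\eta)_k=\frac{\operatorname{sign}(\eta_k)}{\sqrt{H_n\operatorname{rk}_k(\eta)}}.$$
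This function is odd and has norm at most $1$. It is a subgradient of a multiple of the classical Lorentz norm $\ell_{2,1}$. The observer is
$$\dot\xi_i=A_0\xi_i-\rho(t)\operatorname{hsgn}(\eta_i),\qquad
\rho(t)=\begin{cases}\alpha+\dfrac{\beta}{T-t},&0\le t<T,\\[1mm] \alpha,&t\ge T.\end{cases} \tag{2}$$
Solutions are continued through $T$ by continuity. The error is measured by the sum of the coordinate widths,
$$W=\sum_{k=1}^n(w_k^++w_k^-),\qquad w_k^\pm=\max_{0\le i\le N}(\pm\tilde\xi_{ik})\ge0.$$

**Theorem 1.** Suppose that Assumption 1 holds and $\alpha\ge\sqrt{H_n}\|B_0\|\bar u$.

(i) If $\beta>0$, then along every solution of (2) all errors vanish identically from some time $t^*<T$ on.

(ii) If $\beta=0$, $A_0=0$ and the inequality on $\alpha$ is strict, then $W$ is nonincreasing and vanishes for $t\ge W(0)/(\alpha/\sqrt{H_n}-\|B_0\|\bar u)$.

*Proof.* Put $b=B_0u_0$. At almost every time, all $\tilde\xi_i$ and $w_k^\pm$ are differentiable, and each maximum has the same derivative as every term attaining it. Fix such a time with $W>0$. Let $I=\{k:w_k^++w_k^->0\}$ and $m=|I|$. Every $\eta_i$ is supported in $I$.

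If $w_k^+=0$, the leader attains the maximum, so $\dot w_k^+=0$. If $w_k^+>0$, Assumption 1 gives a maximizing follower $i$ with a neighbor that is not maximizing. Thus $\eta_{ik}>0$. In every vector near $\eta_i$, coordinate $k$ is positive and has rank at most $m$. Since $\|\tilde\xi_i\|\le W$,
$$\dot w_k^+\le\|A_0\|W-b_k-\frac{\rho}{\sqrt{mH_n}}.$$
The same alternatives hold for $w_k^-$, with $+b_k$ in place of $-b_k$. For each $k\in I$, at least one of $w_k^\pm$ is positive, and the input contributes at most $|b_k|$ to the derivative of their sum. Summing and using $\sum_{k\in I}|b_k|\le\sqrt m\|b\|$ gives
$$\dot W\le2n\|A_0\|W-\sqrt m\Big(\frac{\rho}{\sqrt{H_n}}-\|B_0\|\bar u\Big).$$
As $m\ge1$, this proves (ii).

For (i), put $\kappa=2n\|A_0\|$. The function $e^{-\kappa t}W$ is nonincreasing. While it is positive and $t<T$, its derivative is at most $-e^{-\kappa T}\beta/(\sqrt{H_n}(T-t))$. This bound is not integrable up to $T$, so $W$ reaches zero earlier and stays there. ∎

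**Remark 1.** The analysis of the local controller in [1] uses the observer only through the identity $\xi_i=x_0$ after the deadline. So (2) can replace that observer on switching digraphs. Alternatively, for integrator followers $\dot y_i=u_i$ with constant formation offsets $h_i$, take $\xi_i=y_i-h_i$. Then (1) is itself a formation controller, with top speed $\sup\|\phi\|$.

### 3.2. The Lower Bound and the Sliding Reduction

**Theorem 2.**

(a) Every tracking law satisfies $\displaystyle\limsup_{\eta\to0}\|\phi(\eta)\|\ge\frac{\sqrt{H_n}}{107}\,\bar u$.

(b) Every bounded undirected tracking law satisfies $\displaystyle\sup_\eta\|\phi(\eta)\|\ge\frac{\sqrt{H_n}}{107}\,\bar u$.

By Theorem 1(ii), $\alpha\operatorname{hsgn}$ is a tracking law for every $\alpha>\sqrt{H_n}\,\bar u$. Both bounds are therefore sharp up to the constant.

The proof has three parts. A jump across a hyperplane uses up squared gain (Lemma 4). On every sliding subspace, the squared jumps must add up to at least a constant, or the leader escapes (Lemma 5). Jumps are inherited and slightly enlarged under sliding (Lemma 6). Together these give an amortized cost of order $1/k$ in dimension $k$.

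Rescale time so that $\bar u=1$, and fix $\phi$ as in (a) or (b). In case (a), let $\Omega$ be any open ball centered at $0$. In case (b), let $\Omega=\mathbb R^n$.

A *field* on a subspace $E$ is a regular map $\Psi$ from $E\cap\Omega$ to subsets of $E$ with $\Psi(-\eta)=-\Psi(\eta)$ and $\Psi(\eta)\subset\Phi(\eta)$. In particular, $\Phi|_\Omega$ is a field on $\mathbb R^n$. Let $\|\Psi\|$ be the supremum of the norms of its values.

A *move* is a pair $(\eta,v)$ such that $v\in\Psi(\eta)$ and $\Psi$ is lower semicontinuous at $\eta$. For a unit vector $\theta\in E$, define the *margin* and the *total margin* by
$$s_\Psi(\theta)=\max\Big\{0,\ \inf\{\theta\cdot v:(\eta,v)\text{ is a move},\ \theta\cdot\eta>0\}\Big\},\qquad
M(\Psi)=\sum_{\{\theta,-\theta\}}s_\Psi(\theta)^2.$$
The margin is even in $\theta$. The sum counts each antipodal pair once and means the supremum of its finite subsums.

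Define also
$$\hat\Psi(\eta)=\{v\in\Psi(\eta):\ \theta\cdot v\ge s_\Psi(\theta)\text{ whenever }s_\Psi(\theta)>0\text{ and }\theta\cdot\eta>0\}.$$
This map is odd and has a closed graph and convex values. It equals $\Psi$ on the dense set of Lemma 2, so all its values are nonempty.

When $s=s_\Psi(\theta)>0$, put $E_\theta=E\cap\theta^\perp$. For $\eta\in E_\theta\cap\Omega$, define the sliding field by
$$\Psi^\pm(\eta)=\{v\in\hat\Psi(\eta):\pm\theta\cdot v\ge s\},\qquad
\Psi_\theta(\eta)=E_\theta\cap\operatorname{co}\big(\Psi^+(\eta)\cup\Psi^-(\eta)\big).$$

**Lemma 4.** $\Psi_\theta$ is a field on $E_\theta$, and $\|\Psi\|^2\ge\|\Psi_\theta\|^2+s_\Psi(\theta)^2$.

*Proof.* Taking limits from $\eta\pm\varepsilon\theta$ shows that both convex sets $\Psi^\pm(\eta)$ are nonempty. Hence $\Psi_\theta(\eta)$ is nonempty and consists of the vectors
$$v=\lambda v^++(1-\lambda)v^-,\qquad v^\pm\in\Psi^\pm(\eta),\quad 0\le\lambda\le1,\quad\theta\cdot v=0. \tag{3}$$
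Convexity, oddness and the inclusion in $\Phi$ are immediate. Closedness of the graph follows from (3) and boundedness. Splitting $v^\pm$ along $E_\theta$ and $\theta$ gives
$$\|\Psi\|^2\ge\lambda\|v^+\|^2+(1-\lambda)\|v^-\|^2\ge\|v\|^2+s^2.\qquad∎$$

### 3.3. The Construction of an Escaping Leader

**Lemma 5.** Every field on a subspace $E\ne\{0\}$ satisfies $M(\Psi)\ge1/625$.

*Proof.* Suppose that $M(\Psi)<1/625$. Write $s=s_\Psi$ and $V=\|\Psi\|$. We construct a nonconvergent solution in which all agents stay in $E$.

**Step 1: fast moves.** For each unit $\theta\in E$ there is a move with
$$\theta\cdot\eta>0,\qquad\theta\cdot v>0.9. \tag{4}$$
Otherwise, by Lemma 2 and closedness, $\{v\in\Psi(\eta):\theta\cdot v\le0.9\}$ is regular on $\{\eta\in E\cap\Omega:\theta\cdot\eta>0\}$. Take one follower, $a_{10}=1$ and $u_0=-\theta$. Lemma 1 gives solutions that start arbitrarily near zero and satisfy $\theta\cdot\dot{\tilde\xi}_1\ge0.1$ until they leave a fixed ball. This contradicts stability.

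By compactness, there is a finite set of *steering moves* such that each unit $\theta$ has $\theta\cdot v>0.9$ for one of them.

**Step 2: the leader's path.** Lemma 3 gives $z\in E+\mathrm iE$ with $\|z\|=1/25$ and $|\theta\cdot z|\ge s(\theta)$ for every unit $\theta\in E$. The possibly degenerate ellipse $\operatorname{Re}(e^{\mathrm it}z)$ has support function $|\theta\cdot z|$. By the Cauchy–Schwarz inequality, its length is at most $\sqrt2\pi/25<1/(2e)$.

At two antipodal points, add short detours in both directions along each vector of a basis of $E$. The convex hull of the curve then has $0$ in its interior, and its length $P$ still satisfies $2eP<1$. Let $x_0(t)$, $t\in\mathbb R$, traverse this curve at unit speed. Then
$$\max_t\theta\cdot x_0(t)>2eP\,s(\theta)\qquad\text{for every unit }\theta\in E.$$

For $\tau\le t$, define
$$z_\tau(t)=\tfrac12e^{-(t-\tau)/P}x_0(\tau),\qquad h(t,\theta)=\max_{\tau\le t}\theta\cdot z_\tau(t).$$
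The maximum is attained in $[t-P,t]$. Thus $h$ is continuous and $P$-periodic in $t$, and
$$h(t,\theta)>P\,s(\theta)\ge0. \tag{5}$$
The curve has diameter at most $P/2$ and its hull contains $0$. So $\|x_0\|\le P/2$ and $\|\dot z_\tau\|\le1/4$.

Put $\varepsilon=\frac12\min h>0$. Let $Q(t)$ be the closed convex hull of the balls $\mathbb B(z_\tau(t),\varepsilon)$, $\tau\le t$. Its support function is $h+\varepsilon$. Say that an agent *covers* $(t,\theta)$ if its position $\xi$ satisfies $\theta\cdot\xi(t)>h(t,\theta)+\varepsilon$. We will keep every pair covered, so that the agents' convex hull contains $Q(t)$.

**Step 3: routes for the followers.** Fix $(t^*,\theta)$. If $\tau=t^*$ attains $h(t^*,\theta)$, then $\theta\cdot x_0(t^*)=2h>h+\varepsilon$. The leader then covers a neighborhood of this pair.

Otherwise, fix a maximizer $\tau<t^*$, so that $\theta\cdot\dot z_\tau(t^*)=-h(t^*,\theta)/P$. By (5), some move $(\eta^+,v^+)$ has $\theta\cdot\eta^+>0$ and $\theta\cdot v^+<h(t^*,\theta)/P$. Let $(\eta^-,v^-)$ satisfy (4). Then there is $b>0$ such that, near $t^*$,
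$$\theta\cdot(-v^+-\dot z_\tau)\ge b,\qquad\theta\cdot(-v^--\dot z_\tau)\le-b.$$
Choose $\lambda>0$ with $\|\varepsilon\theta-\lambda\eta^\pm\|<\varepsilon$.

For small $\delta>0$, put $d=\delta/(8(V+1))$. Define a continuous route $r=z_\tau+y$ on three consecutive intervals:

- an *outward leg* of duration $8\delta/b$, on which $\dot r=-v^+$;
- the *guard interval* $[t^*-d,t^*+d]$, on which $y=(\varepsilon+4\delta)\theta$;
- an *inward leg* of duration $8\delta/b$, on which $\dot r=-v^-$.

Let $[t_1,t_2]$ be their union. On it $y=\varepsilon\theta+O(\delta)$, and at both ends $\theta\cdot y\le\varepsilon-4\delta$. We can therefore fix $\delta$ so small that $t_1>\tau$ and
$$\|y(t_1)\|,\ \|y(t_2)\|\le\varepsilon-2\delta,\qquad\|y(t)-\lambda\eta^\pm\|\le\varepsilon-2\delta\quad\text{on }[t_1,t_2]. \tag{6}$$

Close the route by a *transit*. For a large integer $J$, set $r=z_\tau+y(t_1)$ on $[\tau,t_1]$, and
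$$r=(1-\chi)\big(z_\tau+y(t_2)\big)+\chi\big(\tfrac12x_0+y(t_1)\big)\quad\text{on }[t_2,\tau+JP],$$
where $\chi$ increases affinely from $0$ to $1$. Extend $r$ with period $JP$. By (6) and convexity,
$$\mathbb B(r(t),2\delta)\subset Q(t)\quad\text{during transit}. \tag{7}$$
For large $J$, the transit has $\|\dot r\|\le0.6$ and lasts longer than $40\delta$.

Any follower within $\delta$ of $r$ covers an open neighborhood of $(t^*,\theta)$. We take the times of this neighborhood inside the guard interval, so that it does not depend on $J$. The pairs $(t\bmod P,\theta)$ form a compact set. Hence finitely many routes, together with the leader, account for all of them.

Choose one $J$ for these routes, and assign a follower to each of their shifts by $0,P,\dots,(J-1)P$. This fixes $N$. Let $r_i$ and $\delta_i$ be the route and tolerance of follower $i$, and start at $\xi_i(0)=r_i(0)$.

**Step 4: the switching graph.** Fix $\zeta\in(0,0.1]$ with $\zeta\le b/64$ for every route. Take a $P$-periodic time grid of mesh at most $\Delta$ that contains $0$ and all endpoints of the phases. Suppose that $\|\xi_i-r_i\|\le\delta_i$ for all $i$ at a grid time $t$. Call a follower a *guard* if the next step lies in its guard interval. By Step 3, the convex hull of the guards and the leader contains $Q(t)$.

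Assign a move $(\eta,v)$ to every other follower $i$. On a leg, use the move of that leg. During transit, use a steering move with $(\xi_i-r_i)\cdot v\ge0.9\|\xi_i-r_i\|$. By (6) and (7), we have $\xi_i-\lambda_i\eta\in Q(t)$, where $\lambda_i=\lambda$ on a leg and $\lambda_i=\delta_i/(1+\|\eta\|)$ in transit.

Write this point as a convex combination $\sum_jp_{ij}\xi_j$ of the guards and the leader. The weights $a_{ij}=p_{ij}/\lambda_i$ give exactly $\eta_i=\eta$. Round them up to multiples of $\Delta$ and hold them for one step.

Link each guard to the leader with a fixed positive weight. In case (a), guards have no other neighbors, and this weight is taken small enough to keep their $\eta_i$ in a compact subset of $\Omega$. In case (b), make all edges between followers symmetric. This changes $\eta_i$ only for guards, which is harmless because $\Omega=\mathbb R^n$. The weights are bounded and take finitely many values, and every follower is within two edges of the leader. So Assumption 1 holds.

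During the step, a follower that is not a guard has $\eta_i=\eta+O(\Delta)$, uniformly over all steps. Only finitely many moves are used. Hence, for small $\Delta$, lower semicontinuity makes $\Psi(\cdot)\cap\mathbb B(v,\zeta)$ regular on a neighborhood of the values taken by $\eta_i$. Lemma 1 gives a solution on the whole step in which guards have speed at most $V$, and all other followers satisfy $\|\dot\xi_i+v\|\le\zeta$.

**Step 5: the followers stay near their routes.** Let $D=\|\xi_i-r_i\|$ and $\delta=\delta_i$. Over the two legs and the guard interval, $D$ grows by at most $16\delta\zeta/b+2d(V+1)\le\delta/2$.

In a transit step, the component of $\dot\xi_i-\dot r_i$ along the initial deviation is at most $-0.9+0.1+0.6=-0.2$. Thus, at time $u$ into the step,
$$D(t+u)^2\le D(t)^2-0.4\,uD(t)+(V+1)^2u^2.$$
Take $\Delta$ so that $(V+1)^2\Delta\le\delta/40$ for every route. If $D(t)\ge\delta/8$, then $D(t+u)^2\le D(t)^2-u\delta/40$. Otherwise $D(t+u)\le\delta/4$.

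So during transit $D$ never exceeds the larger of its initial value and $\delta/4$, and every transit ends with $D\le\delta/4$. By induction over the steps, $D\le3\delta/4$ forever.

The agents' convex hull therefore always contains a ball of radius $\varepsilon$, and the errors do not tend to zero. Finally, multiply all positions and times by a constant and divide all weights by it. This leaves every $\eta_i$ and every velocity unchanged. The initial errors can thus be made smaller than $r_0$, contradicting Definition 1. ∎

### 3.4. The Accumulation of Margins

Several hyperplanes may have the same trace on $E_\theta$, and that trace is counted only once in $M(\Psi_\theta)$. This happens when their normals lie in one plane with $\theta$. The next lemma shows that such merging loses nothing on average.

**Lemma 6.** Let $\theta_1,\dots,\theta_m$, $m\ge2$, be pairwise nonparallel unit vectors in a plane $\Pi\subset E$, with $s_i=s_\Psi(\theta_i)>0$. Let $\psi_i\in\Pi$ be a unit vector orthogonal to $\theta_i$. Then
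$$\sum_is_i^2\,s_{\Psi_{\theta_i}}(\psi_i)^2\ \ge\ \sum_{i\ne j}s_i^2s_j^2\Big(1+\frac{(\theta_i\cdot\theta_j)^2}{17}\Big), \tag{8}$$
where the last sum is over ordered pairs.

*Proof.* **Step 1: inherited margins.** Choose the signs of the $\psi_i$ so that all frames $(\psi_i,\theta_i)$ have the same orientation. Let $\ell_i=\mathbb R\psi_i$, and let $\gamma_{ij}\in(0,\pi)$ be the oriented angle from $\ell_i$ to $\ell_j$. Define
$$g_i(y)=\max_{j\ne i}\frac{s_j+y\cos\gamma_{ij}}{\sin\gamma_{ij}},\qquad\sigma_i=\frac{g_i(s_i)+g_i(-s_i)}2.$$

Let $\eta\in E_{\theta_i}\cap\Omega$ have $\psi_i\cdot\eta>0$. The vector $\sin\gamma_{ij}\,\psi_i-\cos\gamma_{ij}\,\theta_i$ equals $\pm\theta_j$ and has positive inner product with $\eta$. Hence every $v\in\hat\Psi(\eta)$ satisfies $\psi_i\cdot v\ge g_i(\theta_i\cdot v)$.

For $|y|\ge s_i$, the convex function $g_i$ lies above the affine function that agrees with it at $\pm s_i$. That affine function equals $\sigma_i$ at $0$. Applying this to $v^\pm$ in (3) gives
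$$s_{\Psi_{\theta_i}}(\psi_i)\ge\sigma_i\ge g_i(0)\ge\frac{s_j}{\sin\gamma_{ij}}>0\qquad(j\ne i). \tag{9}$$

**Step 2: angle packing.** Put $\omega_i=\operatorname{arccot}(\sigma_i/s_i)$. We claim that
$$\sum_i\omega_i\le\pi/2. \tag{10}$$

Number the lines cyclically, so that the angles $\gamma_{i,i+1}$ add up to $\pi$. In a sector from $\ell_i$ to $\ell_{i+1}$, take the point at distance $s_i$ from $\ell_i$ and $s_{i+1}$ from $\ell_{i+1}$. The ray through it splits the angle as $\gamma_{i,i+1}=\omega_i^++\omega_{i+1}^-$. Computing its coordinates gives
$$s_i\cot\omega_i^+=\frac{s_{i+1}+s_i\cos\gamma_{i,i+1}}{\sin\gamma_{i,i+1}}\le g_i(s_i),$$
and likewise $s_i\cot\omega_i^-\le g_i(-s_i)$.

If $x+y>0$, the angle $\operatorname{arccot}x+\operatorname{arccot}y$ lies in $(0,\pi)$ and has cotangent $(xy-1)/(x+y)$. Since $xy\le(x+y)^2/4$, this angle is at least $2\operatorname{arccot}\frac{x+y}2$. Taking $x=g_i(s_i)/s_i$ and $y=g_i(-s_i)/s_i$ gives $\omega_i^++\omega_i^-\ge2\omega_i$. Summation proves (10).

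**Step 3: the surplus.** Renumber so that $q_i=s_i^2$ is nonincreasing. Put $S=\sum q_i$, $\mu=S-q_1-q_2$, and
$$\Gamma=\sum_iq_i\sigma_i^2-\sum_{i\ne j}q_iq_j=\sum_i\frac{q_i^2}{\sin^2\omega_i}-S^2.$$
The ordered pairs other than $(1,2)$ and $(2,1)$ contribute at most $2S\mu$ to $\sum_{i\ne j}q_iq_j$. Using (9) for $\sigma_1,\sigma_2$, and $1/\sin^2\gamma\ge1+\cos^2\gamma$, we obtain
$$\Gamma\ge2q_1q_2(\theta_1\cdot\theta_2)^2-2S\mu. \tag{11}$$

We also claim that
$$\Gamma\ge S\mu/4. \tag{12}$$
For $m=2$ this follows from (11). For $m\ge3$, group the indices by their residues modulo $3$. By monotonicity, the sum $S_a$ of the $q_i$ in each group is at least $\mu/3$.

By (10), there are angles $\Theta_1+\Theta_2+\Theta_3=\pi/2$ such that $\Theta_a$ is at least the sum of the $\omega_i$ in group $a$. Put $x_a=\sin\Theta_a$. The function $\sin^2$ is superadditive on $[0,\pi/2]$, so the Cauchy–Schwarz inequality gives
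$$\sum_i\frac{q_i^2}{\sin^2\omega_i}\ge\sum_{a=1}^3\frac{S_a^2}{x_a^2}.$$

These angles satisfy $x_1^2+x_2^2+x_3^2+2x_1x_2x_3=1$ and $\max_a x_a\ge1/2$. If $x_b$ is the smallest of the three, it follows that $\sum_ax_a^2+x_b^2\le1$. A second use of the Cauchy–Schwarz inequality gives
$$\sum_a\frac{S_a^2}{x_a^2}\ge\big(S+(\sqrt2-1)S_b\big)^2\ge S^2+\frac{S\mu}4,$$
which proves (12).

By (11) and (12),
$$\sum_{i\ne j}q_iq_j(\theta_i\cdot\theta_j)^2\le2q_1q_2(\theta_1\cdot\theta_2)^2+2S\mu\le\Gamma+4S\mu\le17\,\Gamma.$$
Together with (9), this is (8). ∎

*Proof of Theorem 2.* We show by induction that every field on a $k$-dimensional subspace satisfies
$$\frac{18}{17}\|\Psi\|^2\ge M(\Psi)+\frac{H_k}{17\cdot625}. \tag{13}$$
For $k=0$ both sides vanish. Let $k\ge1$. Take any nonempty finite family of pairwise nonparallel unit vectors $\theta_i$ with positive margins. Such families exist by Lemma 5. Put $q_i=s_\Psi(\theta_i)^2$ and $S=\sum q_i$.

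Apply Lemma 6 in each plane spanned by two members of the family, using all members in that plane, and add the results. Each ordered pair occurs exactly once. For fixed $i$, different planes give nonparallel vectors $\psi_i\in E_{\theta_i}$. Adding the diagonal terms yields
$$\sum_iq_i\Big(M(\Psi_{\theta_i})+\frac{18}{17}q_i\Big)\ge S^2+\frac1{17}\sum_{i,j}q_iq_j(\theta_i\cdot\theta_j)^2\ge S^2\Big(1+\frac1{17k}\Big).$$
The last step is the Welch bound $\operatorname{tr}G^2\ge(\operatorname{tr}G)^2/k$ for $G=\sum q_i\theta_i\theta_i^T$.

Hence some $i$ has $M(\Psi_{\theta_i})+\frac{18}{17}q_i\ge S(1+\frac1{17k})$. Lemma 4 and the induction hypothesis give
$$\frac{18}{17}\|\Psi\|^2\ge\frac{18}{17}q_i+M(\Psi_{\theta_i})+\frac{H_{k-1}}{17\cdot625}\ge S\Big(1+\frac1{17k}\Big)+\frac{H_{k-1}}{17\cdot625}.$$
Taking the supremum over finite families replaces $S$ by $M(\Psi)$. Since $M(\Psi)\ge1/625$ by Lemma 5, (13) follows.

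For $\Psi=\Phi|_\Omega$, (13) gives
$$\sup_{\eta\in\Omega\setminus\{0\}}\|\phi(\eta)\|^2\ge\frac{H_n}{11250}>\frac{H_n}{107^2}.$$
This proves (b). Letting the radius of $\Omega$ tend to zero proves (a). ∎

**Remark 2.** The number of followers in Lemma 5 depends on $\phi$, so laws tuned to $N$ are not covered. Neither are laws that lack oddness, have extra states or time-varying gains, or treat neighbors separately. For a prescribed time observer, Theorem 2 applies to the law left running after the deadline, if that law must remove later errors as in Definition 1.

## 4. Examples

Throughout this section, $A_0=0$ and $B_0=I_n$.

**Example 1 (the unit vector law).** Let $n\ge2$, and let $\phi$ be odd, locally bounded and continuous away from $0$. Given a unit vector $\theta$, choose a nonzero $\eta\in\Omega\cap\theta^\perp$. By oddness we may assume $\theta\cdot\phi(\eta)\le0$. The moves at $\eta+\varepsilon\theta$, with $\varepsilon\downarrow0$, show that the margin of $\theta$ is zero. Thus $M(\Phi|_\Omega)=0$. By Lemma 5, $\phi$ is not a tracking law, and if it is bounded, it is not an undirected tracking law either.

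After its deadline, the observer of [1] with common gains has $\phi(\eta)=\frac c2\eta+\alpha\eta/\|\eta\|$. No fixed pair $(c,\alpha)$ therefore works on all switching digraphs. The unit vector term alone fails on some undirected switching network, however large $\alpha/\bar u$ is. This does not contradict [1], where the graph is fixed.

**Example 2 (the componentwise sign).** The law $a\operatorname{sign}(\eta)$ needs $a\ge\bar u$, since the leader may run along a coordinate axis. Its gain is thus at least $\sqrt n\,\bar u$. The table compares this with the threshold of Theorem 1, in units of $\bar u$.

| $n$ | 2 | 3 | 10 | 100 | $10^4$ |
|---|---|---|---|---|---|
| Componentwise sign, $\sqrt n$ | 1.41 | 1.73 | 3.16 | 10 | 100 |
| Harmonic sign, $\sqrt{H_n}$ | 1.22 | 1.35 | 1.71 | 2.28 | 3.13 |

## 5. Conclusion

Consider odd, memoryless, time-invariant functions of the neighborhood error that track an integrator leader on all rooted switching networks. The infimum of their gains lies between $\sqrt{H_n}\,\bar u/107$ and $\sqrt{H_n}\,\bar u$. The harmonic sign attains this order, and with a time-varying gain it estimates any linear leader with bounded input in a prescribed time. The lower bound settles the growth rate only, since its constant makes it exceed the trivial bound $\bar u$ only in extremely high dimension. The best constant, and the case of laws that are not odd, are left open.
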